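# What $k$ Skills Are Worth: Sharp pass@k Bounds at the Optimum of KL-Regularized Mutual Information Skill Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

UpSkill (Shah et al., 2026) trains $k$ skills of a language model with a mutual information (MI) reward. Its pass@k guarantee assumes that the skills average exactly to the base model and differ from it in accuracy. The first assumption limits the improvement to a factor of $e/(e-1)$.

We remove both assumptions and analyze the maximizers of the objective itself. We take MI weight $\alpha_1>0$, KL weight $\beta>0$, unrestricted policies, and exact MI measured on the outcome that the verifier checks, such as the final answer. The maximizers turn out to be the solutions of a Nash welfare problem. Each has an effective number of attempts $k_{\rm eff}$ such that, for every verifier with base success probability $a$, one attempt per skill gives
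$$1-2^{-k_{\rm eff}a}\le \texttt{pass@k}\le k_{\rm eff}\,a .$$
If the base outcome distribution has finite Tsallis entropy of order $\beta/(\alpha_1+\beta)$, then $k_{\rm eff}=\Omega(k^{1+\alpha_1/\beta})$, with no correctness labels. Once $\alpha_1/\beta\ge3\log(2K)$, maximizers match a Poisson($K$) number of base samples on every verifier with at most twice the attempts that any sampler needs. The factor two is sharp. The superlinear gain disappears when every outcome has probability far below $1/k$.

## 1 Introduction

On a verifiable task, a language model may be sampled many times, and one correct attempt is enough. Independent attempts often repeat an answer. UpSkill [1] addresses this by training $k$ skills that can be told apart from their outputs, and then querying each skill once. Its authors observe that the MI reward can raise pass@k even when training uses no correctness labels.

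Their theory leaves open how large this effect can be. It assumes that the mixture of the skills equals the base model, and that skills which differ in distribution also differ in accuracy. The second assumption concerns the verifier, which label-free training never sees. The first is only encouraged by a KL penalty. The authors list this as a limitation and suggest revisiting the guarantees through Tsallis entropy.

We determine what the penalized objective guarantees at its optimum. The key observation is that maximizing it is a fair-division problem. Skills are agents, outcomes are goods, and the objective is the product of the agents' utilities. The probability that all skills miss an outcome equals the factor by which this product falls when the outcome is removed. An optimal allocation must use every good well, so the skills cover every outcome in proportion to its base probability, up to saturation. No knowledge of which outcomes are correct is needed.

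The analysis reverses the role of the mixture assumption. Exact enforcement allows only a constant-factor gain, while the soft penalty allows an unbounded one. For unrestricted policies, positive weights and exact outcome-level MI, we prove the following.

- **A two-sided bound for all verifiers.** Every maximizer has an effective number of attempts that determines its pass@k within a factor of two (Theorem 1). For $\alpha_1\ge\beta$, both bounding curves are attained at every point.
- **A Tsallis entropy guarantee.** Finite Tsallis entropy of order $\beta/(\alpha_1+\beta)$ gives $k_{\rm eff}=\Omega(k^{1+\alpha_1/\beta})$ and preserves a constant fraction of pass@1. For Zipf outcomes of exponent $s$, the growth exponent is $\min\{s,1+\alpha_1/\beta\}$.
- **A limit on further improvement.** With a large enough MI weight, no sampler matches a given base budget on all verifiers with fewer than half as many attempts. This factor is sharp (Theorem 2).
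- **The role of optimality.** A weaker guarantee holds for approximate maximizers (Theorem 3). Local maximizers can be nearly useless. Even a global maximizer can lose to the base model, so the conclusion of Lemma 1 in [1] does not survive soft enforcement.

## 2 Background and Related Work

### 2.1 Multi-attempt evaluation and the mixture assumption

If one base sample succeeds with probability $a$, then $k$ independent samples give $\texttt{pass@k}_B=1-(1-a)^k$ [3]. Write $\texttt{pass@k}_M$ for the success probability of one attempt per skill. Under the two assumptions above, Lemma 1 of [1] places the relative improvement
$$\frac{\texttt{pass@k}_M-\texttt{pass@k}_B}{1-\texttt{pass@k}_B}$$
between $1-e^{-C_1\eta^2\mathcal I^2}$ and $1-e^{-C_2\mathcal I}$. Here $\mathcal I$ is the MI, and $\eta$ depends on the verifier.

If the attempts average to the base model, a union bound gives
$$\texttt{pass@k}_M\le\min\{1,ka\}\le\tfrac{e}{e-1}\,\texttt{pass@k}_B. \tag{1}$$
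Li et al. [2, Theorem 2] state the first inequality as a ceiling for marginal-preserving samplers. Preserving the marginal is also a goal of recent work on latent strategies [4].

### 2.2 Other routes to diverse attempts

It is well known that avoiding duplicates saves samples, for instance through sampling without replacement [5]. The expected number of distinct outcomes, which is our benchmark in Theorem 2, is a classical occupancy statistic [6]. Our result is that the MI objective comes within a factor of two of this benchmark using attempts that do not communicate.

Mahajan et al. [7] train one policy per attempt with correctness rewards and prove an expressivity separation in a linear model. Papagiannis et al. [8] and Matrenok et al. [9] derive optimal single policies for constrained or regularized pass@k objectives. All three objectives involve the verifier. Ours does not, and our guarantee holds for all verifiers simultaneously.

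### 2.3 Mutual information, couplings and fair division

Eysenbach et al. [10] show that MI skill learning need not recover an optimal policy for every reward. We ask instead what the skills achieve together.

Our proofs use three existing ideas. Treating the posterior as a free variable comes from the Blahut–Arimoto method [11, 12]. Maximizing MI with fixed marginals is the minimum-entropy coupling problem [13]. Transferring a good to a poorer agent is the standard way to derive fairness from maximum Nash welfare [14]; see [15] for identical valuations. In our problem goods can be split at a loss, which requires further exchange arguments. Power sums of probabilities, which appear in our bounds, also govern guessing [16].

## 3 Optimizing Mutual Information under a KL Penalty

Fix a prompt and omit it from the notation. A completion $\tau$ has an *outcome* $y=\psi(\tau)$, which may be its final answer, a semantic class, or $\tau$ itself. Let $p$ be the law of $y$ under the base model $\pi_B$, with finite or countable support $\mathcal Y$. Logarithms are natural.

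### 3.1 Objective

There are $k\ge2$ skills $\pi_1,\dots,\pi_k$. The index $z$ is uniform, and $\pi_M=\frac1k\sum_z\pi_z$. For $\alpha_1,\beta>0$, let
$$J(\pi)=\alpha_1\,\mathcal I(y;z)-\beta\,D_{\rm KL}(\pi_M\,\|\,\pi_B),\qquad \gamma=1+\frac{\alpha_1}{\beta},\qquad q=\frac1\gamma. \tag{2}$$
A *maximizer* maximizes $J$ over all $k$-tuples of distributions. For $y=\tau$, this is the sequence-level form of the "MI + KL" objective of [1]. Coarser outcomes give a discrete version of its semantic MI reward.

Passing from completions to outcomes cannot increase the KL term. It leaves that term unchanged if each skill draws $\tau$ given $y$ as the base model does. So exact or approximate maximizers induce equally good solutions of the outcome-level problem. From now on, skills are distributions on $\mathcal Y$ and $\pi_B=p$.

### 3.2 Adding a correctness reward

Let $R(\tau)$ be a bounded reward, and let $\pi_R\propto\pi_Be^{R/\beta}$. Then
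$$\mathbb E_{\pi_M}R-\beta D_{\rm KL}(\pi_M\|\pi_B)=-\beta D_{\rm KL}(\pi_M\|\pi_R)+\text{const}.$$
All our results therefore cover the combined objective, with $p$ the outcome law of $\pi_R$. The comparison is then with the optimum of training without MI.

### 3.3 Inference

A *verifier* is a set $A\subseteq\mathcal Y$ of accepted outcomes. Put $a=p(A)$ and $a_z=\pi_z(A)$. Querying each skill once, independently, gives
$$\texttt{pass@k}_M=1-\prod_{z=1}^k(1-a_z),\qquad \texttt{pass@1}_M=\frac1k\sum_{z=1}^k a_z .$$

### 3.4 Skills as a Nash welfare allocation

An *allocation* $r$ gives skill $z$ a share $r_z(y)\ge0$ of each outcome, with $\sum_zr_z(y)=1$. Define the utilities and their Nash welfare by
$$U_z(r)=\sum_yp_y\,r_z(y)^\gamma,\qquad W(r)=\prod_{z=1}^kU_z(r).$$
Since $\gamma>1$, splitting an outcome loses part of its value.

**Lemma 1.** Maximizers of $J$ exist. They are exactly the families
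$$\pi_z(y)=\frac{p_y\,r_z(y)^\gamma}{U_z(r)} \tag{3}$$
in which $r$ maximizes $W$. For such a family, $r_z(y)$ is the posterior probability of $z$ given $y$.

We define the *effective number of attempts* of a maximizer as
$$k_{\rm eff}=1/\min_zU_z(r).$$
It does not depend on the verifier.

## 4 Theoretical Connection Between pass@k and the Regularized Objective

We state the results here and derive them in Appendix A.

### 4.1 The effective number of attempts

Define
$$\Phi(K)=\sum_y\min\{Kp_y,(Kp_y)^q\},\qquad h(t)=1-\frac{2^{-\lfloor t\rfloor}}{1+t-\lfloor t\rfloor}.$$
The function $\Phi$ is continuous and increases strictly from $0$ to $\infty$. The function $h$ is increasing, and $h(t)\ge1-2^{-t}\ge\frac12\min\{1,t\}$.

**Theorem 1.** For every $p$, every $k\ge2$ and all $\alpha_1,\beta>0$, each maximizer of (2) satisfies $k_{\rm eff}\ge k$ and
$$k\le\Phi(k_{\rm eff})\le4k. \tag{4}$$
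For every verifier,
$$h(k_{\rm eff}\,a)\le\texttt{pass@k}_M\le\min\{1,k_{\rm eff}\,a\} \tag{5}$$
and
$$\texttt{pass@k}_M\ge1-(1-a)^{k_{\rm eff}/3}. \tag{6}$$
Every outcome with $p_y>1/k_{\rm eff}$ is returned with probability one.

Inequality (4) bounds $k_{\rm eff}$ on both sides using only $p$, $k$ and the weights. Inequality (6) says that the $k$ skills are at least as good as $\lfloor k_{\rm eff}/3\rfloor$ base samples, whatever the verifier.

Tsallis entropy enters through the exponent in $\Phi$. Let $H_q(p)=(\sum_yp_y^q-1)/(1-q)$, and put $Z=1+(1-q)H_q(p)=\sum_yp_y^q$.

**Corollary 1.** If $H_q(p)<\infty$, every maximizer has $k_{\rm eff}\ge(k/Z)^\gamma$. For every verifier with $a<1$,
$$\frac{\texttt{pass@k}_M-\texttt{pass@k}_B}{1-\texttt{pass@k}_B}\ge1-(1-a)^{(k/Z)^\gamma/3-k},\qquad \texttt{pass@1}_M\ge\frac a{4Z}.$$

Thus, once $k^{\gamma-1}>3Z^\gamma$, every maximizer strictly improves on the base model for all verifiers with $0<a<1$.

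### 4.2 How far any sampler can go

A *$k$-attempt sampler* is any joint law of $k$ outcomes. It may depend on $p$ and correlate its attempts arbitrarily, but it does not know the verifier.

**Definition.** A sampler *replaces $K$ samples* if its failure probability is at most $e^{-Ka}$ for every verifier.

The benchmark $e^{-Ka}$ is the failure probability of a Poisson($K$) number of base samples. Any sampler that is always as good as exactly $K$ base samples meets it. The expected number of distinct outcomes in the Poisson sample is
$$D(K)=\sum_y\big(1-e^{-Kp_y}\big).$$

**Theorem 2.** Let $K\ge1$.

1. Any $k$-attempt sampler that replaces $K$ samples has $k\ge D(K)$. If $\mathcal Y$ is infinite and the attempts average to $p$, then $k\ge K$.
2. Every maximizer of (2) replaces $K$ samples if $k\ge2(2K)^qD(K)$. When $\gamma\ge3\log(2K)$, it suffices that $k\ge2D(K)$.
3. The constant $2$ is sharp. For each $c<2$ there are $p$, $K$ and $k\ge c\lceil D(K)\rceil$ such that some $\lceil D(K)\rceil$-attempt sampler replaces $K$ samples, but no $k$-skill maximizer with $\alpha_1\ge\beta$ does.
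4. The order $K^q$ is sharp. For each $K\ge4$ there is a $p$ for which a maximizer can replace $K$ samples only if $k\ge K^qD(K)/32$.
5. For every $p$ and every $k\ge\frac{27}{23}D(K)$, some family of $k$ independent skills replaces $K$ samples.

Parts 1–3 show that, with a large MI weight, another method can save at most a factor of two in attempts, and can approach that saving. Part 5 shows that independence of the attempts accounts for at most a factor of $27/23<1.18$, up to rounding.

### 4.3 Approximate maximizers

**Theorem 3.** Let $K_0$ solve $\Phi(K_0)=k$. If $J(\pi)\ge\max J-\varepsilon$, then for every verifier,
$$\texttt{pass@k}_M\ge1-\exp\Big(\frac{k\varepsilon}\beta-\sum_{y\in A}\frac{K_0p_y}{e+K_0p_y}\Big).$$
Conversely, suppose a maximizer fails on $A$ with probability $f>0$. Then some family within $(\beta/k)\log(1/f)$ of the optimum never succeeds on $A$.

For example, if $\varepsilon\le\beta/(4k)$, every verifier with $a\ge e/K_0$ is passed with probability at least $1-e^{-1/4}$. The converse shows that $\beta/k$ is the right scale for the optimization error.

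## 5 Examples

### 5.1 Superlinear gains

**Corollary 2.** Fix $s>1$ and $\gamma>1$, and let $p_i\propto i^{-s}$ for $i\ge1$. As $k\to\infty$, all maximizers satisfy
$$k_{\rm eff}=\begin{cases}\Theta(k^\gamma),&\gamma<s,\\ \Theta\big((k/\log k)^s\big),&\gamma=s,\\ \Theta(k^s),&\gamma>s.\end{cases}$$
No $k$-attempt sampler replaces more than $O(k^s)$ samples.

Maximizers therefore reach the optimal order exactly when $\alpha_1/\beta>s-1$. Skills that obey the mixture assumption replace at most $k$ samples.

The gain also appears at small $k$. Take $k=5$ and $\alpha_1/\beta=10$, as in an ablation of [1], and let $p_i=3\cdot4^{-i}$. Then
$$\Phi(70)=52.5^{1/11}+13.125^{1/11}+3.28125^{1/11}+70/64<5,$$
so $k_{\rm eff}>70$. Theorem 1 gives the following comparison.

| Only correct outcome | Base pass@5 | Ceiling $\min\{1,5a\}$ | Every maximizer |
|---|---|---|---|
| $i=3$ | 0.213 | 0.234 | $1$ |
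| $i=4$ | 0.057 | 0.059 | $\ge0.45$ |
| $i=5$ | 0.015 | 0.015 | $\ge0.17$ |

### 5.2 Diffuse outcomes

**Corollary 3.** If $\max_yp_y\le\delta/k$ with $\delta<1$, every maximizer has $k_{\rm eff}\le k/(1-\delta)$.

Individual long completions typically have tiny probabilities. In that regime, MI on whole completions cannot appreciably beat the ceiling (1). The superlinear gain requires measuring MI on a coarser outcome.

### 5.3 Sharpness, and a maximizer that loses to the base model

**Proposition 1.** Let $\alpha_1\ge\beta$.

1. For each $t>0$ and each of the two bounds in (5), there are $k$, $p$, a maximizer and a verifier with $k_{\rm eff}\,a=t$ for which that bound is an equality.
2. If $p$ is uniform on $k+1$ outcomes, every maximizer has $\mathcal I(y;z)=\log k$ and $D_{\rm KL}(\pi_M\|p)\le1/k$. Yet for some verifier, $\texttt{pass@k}_M=1/2$ while $\texttt{pass@k}_B\ge5/9$.

In part 2 every $a_z$ differs from $a$, so the accuracy assumption of [1] holds for some $\eta>0$. The MI is maximal, and the error in the mixture assumption tends to zero with $k$. Even so, pass@k falls by an amount tending to $1/2-1/e$.

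### 5.4 Local maximizers

**Proposition 2.** Let $\mathcal Y$ be finite. For every partition into nonempty blocks $B_1,\dots,B_k$, the family $\pi_z=p(\cdot\mid B_z)$ is a local maximizer of $J$.

Take $k-1$ of the blocks to have total mass $\delta$. A verifier contained in the last block is passed with probability $a/(1-\delta)$. For small $\delta$ this is essentially one base attempt, although the MI is $\log k$.

## 6 Conclusion

At its optimum, KL-regularized MI skill learning is a fair division of outcomes among skills. This gives a two-sided pass@k bound for every verifier of those outcomes, with neither assumption of [1]. When the relevant Tsallis entropy is finite, the skills are worth superlinearly many base samples. With a large MI weight, they use at most twice the attempts of any sampler with the same guarantee.

**Limitations.** We treat one prompt, unrestricted policies, $\beta>0$, and as many attempts as skills. We do not show that gradient training approaches a global optimum. The token-level rewards implemented in [1] average the skills uniformly after every prefix, so they generally differ from the exact quantities in (2) and are not covered. We do not claim that the constants $1/3$ in (6) and $27/23$ in Theorem 2 are optimal.

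## Appendix A. Derivation of the Bounds

Sections A.1 and A.2 allow $p$ to be any positive summable weights. In that case a maximizer means a maximizer of the function $S_p$ below. Rescaling $p$ changes neither the maximizers nor the products $k_{\rm eff}\,p_y$.

### A.1 Reduction to Nash welfare (Lemma 1)

For a family $\pi$, let $m_y=\sum_z\pi_z(y)$, so that $\sum_ym_y=k$. Let $r^\pi_z(y)=\pi_z(y)/m_y$ be the posterior, taken to be uniform if $m_y=0$. Define
$$S_p(\pi)=(\gamma-1)\sum_{z,y}\pi_z(y)\log r^\pi_z(y)+\sum_ym_y\log\frac{p_y}{m_y}
=\sum_{z,y}\pi_z(y)\log\frac{p_y\,r_z^\pi(y)^\gamma}{\pi_z(y)}. \tag{7}$$
The sum $\sum_{z,y}\pi_z(y)\log r^\pi_z(y)$ equals $k(\mathcal I(y;z)-\log k)$ and is finite. For normalized $p$, the sum $\sum_ym_y\log(p_y/m_y)$ equals $-k(D_{\rm KL}(\pi_M\|p)+\log k)$, possibly $-\infty$. Hence
$$J(\pi)=(\alpha_1+\beta)\log k+\frac\beta kS_p(\pi). \tag{8}$$

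For an allocation $r$ with $W(r)>0$, let $g^r$ be the family (3). Every posterior has $W(r^\pi)>0$. Substituting into (7) gives two identities:
$$S_p(\pi)=\log W(r^\pi)-\sum_zD_{\rm KL}\big(\pi_z\,\|\,g_z^{r^\pi}\big)\qquad\text{for every }\pi, \tag{9}$$
$$S_p(\pi)=\log W(r)+\gamma\sum_ym_yD_{\rm KL}\big(r^\pi(y)\,\|\,r(y)\big)\qquad\text{for }\pi=g^r. \tag{10}$$

Allocations form a compact set in the product topology, and $W$ is continuous because $p$ is summable. So $W$ attains a maximum $W^*$, which is positive because equal shares give positive welfare.

By (9), $S_p\le\log W^*$. Equality forces $r^\pi$ to be optimal and $\pi=g^{r^\pi}$. Conversely, let $r$ be optimal and $\pi=g^r$. Then (10) gives $S_p(\pi)\ge\log W^*$. So $\pi$ is a maximizer and the divergences in (10) vanish. Since every $m_y$ is positive, $r^\pi=r$. ∎

### A.2 Coverage of a single outcome

Fix a maximizer and its allocation $r$. Put $w_y=k_{\rm eff}\,p_y$ and $L_z=k_{\rm eff}\,U_z(r)$. Relabel the skills so that skill 1 has the smallest utility. Then
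$$L_1=1,\qquad L_z\ge1,\qquad L_z\,\pi_z(y)=w_y\,r_z(y)^\gamma .$$
Let $\mu_y=\prod_z(1-\pi_z(y))$ be the probability that no skill returns $y$.

**Lemma 2.** For every outcome $y$:

- (a) $m_y\le\min\{w_y,w_y^q\}$.
- (b) $\mu_y\le1/(1+w_y)$ and $m_y\ge w_y/(1+w_y)$.
- (c) If $w_y>1$, then $m_y\ge1$ and $m_y\ge w_y^q/4$.
- (d) If $m_y\ge1$, some skill returns $y$ with probability one.

*Proof.* Write $w=w_y$, $m=m_y$, $r_z=r_z(y)$ and $x_z=\pi_z(y)$. Lemma 1 gives $x_z=mr_z$. We measure utilities in the units of $L_z$.

**(a)** We have $x_z\le wr_z^\gamma\le wr_z$. Since $x_z\le1$, also $x_z\le x_z^q\le w^qr_z$. Sum over $z$.

**(b)** Assume $\mu_y>0$, as otherwise the first claim is trivial. Removing $y$ multiplies each $L_z$ by $1-x_z$, and so multiplies the welfare by $\mu_y$. Skill 1 now has utility at most 1. Giving it all of $y$ multiplies the welfare by at least $1+w$. Optimality implies $\mu_y(1+w)\le1$. The second claim follows from the union bound $m\ge1-\mu_y$.

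**(c)** Suppose that $w>1$ and $m<1$. Since $wr_1^\gamma\le L_1=1$, we have $r_1<1$. Give all of $y$ to skill 1. Pass its share of every other outcome to the skills $z\ne1$, in proportions $t_z=r_z/(1-r_1)$.

Those shares were worth $1-x_1$ to skill 1, and $1-x_1\ge1-r_1\ge(1-r_1)^\gamma$. Because $(b+c)^\gamma\ge b^\gamma+c^\gamma$, skill $z\ne1$ gains at least
$$(1-x_1)\,t_z^\gamma\ge r_z^\gamma=L_zx_z/w .$$
It loses $L_zx_z$ by giving up $y$. Skill 1 ends with utility $w$. The welfare is therefore multiplied by at least
$$w\prod_{z\ne1}\big(1-(1-1/w)x_z\big)\ge w\big(1-(1-1/w)m\big)>1 .$$
This contradicts optimality, so $m\ge1$.

For the second claim, start again from the optimum and put $\lambda=m/(m+1)$. Multiply all shares of $y$ by $\lambda$, and give the freed share $1/(m+1)$ to skill 1. Its utility is now at least $w/(m+1)^\gamma$. Each other utility is multiplied by
$$1-x_z+x_z\lambda^\gamma\ge\lambda^{\gamma x_z},$$
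by the weighted AM–GM inequality. Optimality gives $w(m+1)^{-\gamma}\lambda^{\gamma m}\le1$, that is,
$$w^q\le m\,(1+1/m)^{m+1}\le4m .$$
The last step holds because $(1+1/m)^{m+1}$ is decreasing and $m\ge1$.

**(d)** For a nonnegative vector $b$ with sum $|b|$, let $E(b)=\sum_ib_i\log(|b|/b_i)$. We use three properties:

- Splitting an entry $c$ in proportions $t$ raises $E$ by $cH(t)$, where $H$ is Shannon entropy.
- Merging entries is the reverse operation, and so never raises $E$.
- $E(b_1,b_2)$ is strictly increasing in each argument when both are positive.

By (7), a maximizer minimizes the finite quantity
$$\mathcal E=\sum_{y'}E\big(\pi_1(y'),\dots,\pi_k(y')\big)$$
among all families with the same totals $m_{y'}$.

Let $j$ maximize $x_j$, write $x=x_j$, and suppose $x<1$. Since $m-x\ge1-x$, we can choose $v_z\in[0,x_z]$ for $z\ne j$ with $\sum_{z\ne j}v_z=1-x$. Choosing greedily ensures that $0<v_z<x_z$ for at most one $z$. Put $t_z=v_z/(1-x)$.

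Move probability $v_z$ of outcome $y$ from each skill $z\ne j$ to skill $j$. For every $y'\ne y$, move probability $t_z\pi_j(y')$ from skill $j$ to skill $z$. Each skill remains a probability distribution, and every total $m_{y'}$ is unchanged.

The outcomes $y'\ne y$ undergo a split followed by merges. Together they raise $\mathcal E$ by at most $(1-x)H(t)$.

For $y$, first split the one partly used entry, if there is one. This costs
$$E(v_z,\,x_z-v_z)<E(1-x,\,x),$$
because $v_z\le1-x$ and $x_z-v_z<x$. If there is no such entry, the cost is $0<E(1-x,x)$. Merging the $v_z$ then saves $(1-x)H(t)$, and merging the result with $x$ saves $E(1-x,x)$.

So $\mathcal E$ strictly decreases, a contradiction. ∎

### A.3 Derivation of the lower and upper bounds (Theorem 1)

**The size of $k_{\rm eff}$.** Lemma 2(a)–(c) gives
$$\tfrac14\min\{w_y,w_y^q\}\le m_y\le\min\{w_y,w_y^q\}. \tag{11}$$
Summing over $y$ proves (4). Since $\Phi(K)\le K$, it follows that $k_{\rm eff}\ge k$. Parts (c) and (d) show that outcomes with $w_y>1$ are returned with probability one.

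**Upper bound.** A union bound gives $\texttt{pass@k}_M\le\sum_{y\in A}m_y\le k_{\rm eff}\,a$.

**Lower bound.** For any independent skills, $1-a_z\le\prod_{y\in A}(1-\pi_z(y))$. Therefore
$$1-\texttt{pass@k}_M\le\prod_{y\in A}\mu_y . \tag{12}$$
If some $a_z=1$, both (5) and (6) hold. So assume that every $a_z<1$. Then $a<1$, and $w_y\le1$ for all $y\in A$.

Let $G=1/(1-h)$. This function is continuous, with $G(0)=1$. We claim that $G(t+w)\le(1+w)G(t)$ for $w\in[0,1]$. With $v=t-\lfloor t\rfloor$, the claim reads
$$1+v+w\le(1+v)(1+w)\quad\text{if }v+w<1,\qquad 2(v+w)\le(1+v)(1+w)\quad\text{otherwise}.$$
These hold because $vw\ge0$ and $(1-v)(1-w)\ge0$. Induction and continuity give $\prod_{y\in A}(1+w_y)\ge G(k_{\rm eff}\,a)$. With (12) and Lemma 2(b), this proves (5).

**Comparison with a fixed number of samples.** For $X\ge0$ and $Y>0$, let
$$\varphi(X,Y)=(X+Y)\log\frac{X+Y}Y .$$
This function is nondecreasing in $X$ and nonincreasing in $Y$. It is subadditive by the log-sum inequality.

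For $t\in[0,1)$, we have $-\log(1-t)\ge\sum_{n\ge1}t^n/2^{n-1}=2t/(2-t)$. Hence
$$(1+t)\log(1+t)\le2t\le-(2-t)\log(1-t).$$
Adding $-(1+t)\log(1-t)$ to both ends gives $\varphi(2t,1-t)\le-3\log(1-t)$.

Lemma 2(b) gives $m_y\ge w_y/2$ on $A$, so $\sum_z2a_z\ge k_{\rm eff}\,a$. Lemma 2(a), applied outside $A$, gives $\sum_z(1-a_z)\le k_{\rm eff}(1-a)$. Therefore
$$-3\sum_z\log(1-a_z)\ge\sum_z\varphi(2a_z,1-a_z)\ge\varphi\big(k_{\rm eff}\,a,\;k_{\rm eff}(1-a)\big)=-k_{\rm eff}\log(1-a).$$
This is (6). ∎

### A.4 Derivation of the corollaries

**Corollary 1.** By (4), $k\le\Phi(k_{\rm eff})\le k_{\rm eff}^qZ$, so $k_{\rm eff}\ge(k/Z)^\gamma$. The bound on the relative improvement follows from (6).

Since $k_{\rm eff}\ge1$ and $p_y\le1$, both $w_y$ and $w_y^q$ are at least $k_{\rm eff}^q\,p_y\ge kp_y/Z$. Then (11) gives $m_y/k\ge p_y/(4Z)$. Sum over $A$. ∎

**Corollary 2.** Write $Kp_i=(n/i)^s$, where $n=(K/\zeta(s))^{1/s}$. Then
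$$\Phi(K)=\sum_{i\le n}(n/i)^{sq}+\sum_{i>n}(n/i)^s .$$
As $n\to\infty$, the second sum is $\Theta(n)$. The first is $\Theta(n^{sq})$, $\Theta(n\log n)$ or $\Theta(n)$, according as $sq>1$, $sq=1$ or $sq<1$. Inverting (4) gives the three rates.

Finally, $D(K)=\Theta(\sum_i\min\{1,Kp_i\})=\Theta(K^{1/s})$. The last claim follows from Theorem 2(1). ∎

**Corollary 3.** Summing Lemma 2(b) gives $k\ge k_{\rm eff}/(1+k_{\rm eff}\,\delta/k)$. Rearranging gives the claim. ∎

### A.5 Derivation of the extremal examples

**Proposition 1, lower curve.** Write $t=j+\theta$ with $j$ an integer and $\theta\in[0,1)$, and take $k>\lceil t\rceil$. Use $k+j$ outcomes of weight 1 and one of weight $\theta$, omitted if $\theta=0$. We show that
$$W\le2^j(1+\theta). \tag{13}$$

Let $\rho_z$ be skill $z$'s total share of the unit outcomes, and let $\sigma_z$ be its share of the small outcome. Put $F(\rho)=\lfloor\rho\rfloor+(\rho-\lfloor\rho\rfloor)^2$. By convexity, $F(\rho)$ is the largest sum of squares of numbers in $[0,1]$ with total $\rho$. Since $\gamma\ge2$,
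$$U_z\le F(\rho_z)+\theta\sigma_z^2 .$$

We use the inequality $1+v^2\le2^v$ on $[0,1]$. It holds, strictly in the interior, because $2^v-1-v^2$ is strictly concave there and vanishes at both ends. Two bounds on $F$ follow.

- $F(\rho)\le2^{\rho-1}$, with equality only for $\rho\in\{1,2\}$. For $\rho<1$, use $\rho^2\le\rho<2^{\rho-1}$. For $\rho=n+v$ with integer $n\ge1$ and $v\in[0,1)$, use $n+v^2\le n(1+v^2)\le2^{n-1}2^v$.
- $F(\rho)+1\le2^\rho$. For $\rho<1$, this is $1+\rho^2\le2^\rho$. Otherwise $F(\rho)+1\le2F(\rho)$.

Interpolating linearly gives $F(\rho)+b\le2^{\rho-1}(1+b)$ for $b\in[0,1]$. Also, by concavity of $x\mapsto x^\sigma$,
$$1+\theta\sigma^2\le1-\theta+\theta2^\sigma\le(1+\theta)^\sigma .$$
Hence $U_z\le2^{\rho_z-1}(1+\theta)^{\sigma_z}$. Multiplying over $z$ proves (13).

Equality holds if each skill receives one unit outcome and the $\lceil t\rceil$ extra outcomes go to distinct skills. The smallest utility is then 1, so the $w_y$ equal the chosen weights. Let $A$ consist of the extra outcomes. Then $k_{\rm eff}\,a=t$, and the failure probability is $2^{-j}/(1+\theta)=1-h(t)$.

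**Upper curve.** With the same $k$, use $k-1$ unit outcomes and two outcomes of weights $\theta$ and $1-\theta$, again omitting a zero weight. The utilities sum to at most $k$, so $W\le1$. Equality holds when $k-1$ skills receive one unit outcome each and the last skill receives the rest.

Let $A$ contain $j$ unit outcomes and the outcome of weight $\theta$. Then $k_{\rm eff}\,a=t$ and $\texttt{pass@k}_M=\min\{1,t\}$.

**Uniform base model.** This is the first construction with $t=1$. Equality in (13) forces $\rho_z\in\{1,2\}$ and $\sum_yr_z(y)^\gamma=\rho_z$ for every $z$. So all shares are 0 or 1. One skill is uniform on two outcomes, and each other skill has its own single outcome.

The supports are disjoint, so $\mathcal I(y;z)=\log k$. Also $\pi_M(y)/p_y\le1+1/k$, which bounds the KL term by $1/k$. Let the verifier accept one of the two paired outcomes. Then $\texttt{pass@k}_M=1/2$, whereas $\texttt{pass@k}_B=1-(1+1/k)^{-k}\ge5/9$. ∎

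**Proposition 2.** Let $r$ be the allocation given by the partition, and let $u=\min_zp(B_z)$. For $\pi'$ near $\pi$, the posterior $r'$ is near $r$. Let $\epsilon_y$ be the share of $y$ that $r'$ takes from its original owner. Using $\log x\le x-1$ and $u\le U_z(r)\le1$,
$$\log\frac{W(r')}{W(r)}\le\sum_z\frac{U_z(r')-U_z(r)}{U_z(r)}\le\sum_yp_y\Big(-\epsilon_y+\frac{\epsilon_y^\gamma}u\Big).$$
This is nonpositive once every $\epsilon_y^{\gamma-1}\le u$. By (9), $S_p(\pi')\le\log W(r')\le\log W(r)=S_p(\pi)$. ∎

### A.6 Derivation of the limits for all samplers (Theorem 2)

**Part 1.** Taking $A=\{y\}$ shows that $y$ appears with probability at least $1-e^{-Kp_y}$. At most $k$ distinct outcomes appear, so $D(K)\le k$.

If the attempts average to $p$, then $1-e^{-Kp_y}\le kp_y$ for all $y$. When $\mathcal Y$ is infinite, letting $p_y\to0$ gives $K\le k$.

**Part 2.** Put $K'=K/\log2\le2K$. If $\Phi(K')\le k$, then (4) gives $k_{\rm eff}\ge K'$, and (5) bounds the failure probability by $2^{-K'a}=e^{-Ka}$. It remains to compare $\Phi(K')$ with $D(K)=\sum_y(1-2^{-K'p_y})$ term by term.

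Let $w=K'p_y\le2K$. By concavity, $\min\{w,1\}\le2(1-2^{-w})$. Also $\min\{w,w^q\}\le(2K)^q\min\{w,1\}$. So $\Phi(K')\le2(2K)^qD(K)$.

If $\gamma\ge3\log(2K)$, then $q<1/2$ and $(2K)^q\le e^{1/3}<3/2$. For $1\le w\le2$, concavity gives $w^q\le(1+w)/2\le2(1-2^{-w})$. For $w\ge2$, we have $w^q<3/2\le2(1-2^{-w})$. So $\Phi(K')\le2D(K)$.

**Part 3.** Let $p$ be uniform on $k+1$ outcomes, and put $K=(k+1)(\log2+\delta)$ with $\delta>0$. By Proposition 1(2) and its proof, every maximizer misses some outcome with probability $1/2>e^{-K/(k+1)}$. So no maximizer replaces $K$ samples.

Here $D(K)=(k+1)(1-e^{-\delta}/2)$. A uniformly random subset of $n=\lceil D(K)\rceil$ outcomes misses $A$ with probability at most $(1-n/(k+1))^{|A|}\le e^{-Ka}$. Finally, $k/n\to2$ as $k\to\infty$ and $\delta\to0$.

**Part 4.** Let $p=(1-1/K,\,1/K)$, so that $D(K)\le2$. Suppose a maximizer replaces $K$ samples. Applying the upper bound in (5) to the rare outcome gives $k_{\rm eff}\ge(1-1/e)K$. The common outcome then has $w_y\ge K/4\ge1$. By (4), $4k\ge(K/4)^q\ge K^q/4$. Hence $k\ge K^qD(K)/32$.

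**Part 5.** If $|\mathcal Y|\le k$, give each outcome its own skill. Otherwise order the outcomes so that $p_1\ge p_2\ge\cdots$. Skill $z$ returns outcome $z$ with probability $1-e^{-Kp_z}$. With the remaining probability, it samples from $p$ conditioned on $\{i>k\}$. Put
$$u=e^{-Kp_k},\qquad Q=\sum_{z\le k}e^{-Kp_z}\le ku,\qquad T=K\sum_{i>k}p_i .$$

For $i>k$, the inequality $1-e^{-x}\ge xe^{-x/2}$ gives $1-e^{-Kp_i}\ge\sqrt u\,Kp_i$. So $D(K)\ge k-Q+\sqrt u\,T$. If $T>Q$, then
$$D(K)>k-Q(1-\sqrt u)\ge k\big(1-u(1-\sqrt u)\big)\ge\tfrac{23}{27}k,$$
because $u(1-\sqrt u)\le4/27$. This contradicts the hypothesis, so $T\le Q$.

An outcome $i\le k$ is missed with probability $e^{-Kp_i}$. An outcome $i>k$ is missed with probability at most $e^{-Kp_iQ/T}\le e^{-Kp_i}$. Inequality (12) extends this to every verifier. ∎

### A.7 Derivation of the bound for approximate maximizers (Theorem 3)

Let $M(\pi)=\sum_z\pi_z(A)$. Define weights $p'_y=p_y/e$ on $A$ and $p'_y=p_y$ elsewhere. By (7), $S_{p'}=S_p-M$.

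Let $\pi^*$ maximize $S_{p'}$. By (8), $S_p(\pi)\ge S_p(\pi^*)-k\varepsilon/\beta$. Also $S_{p'}(\pi^*)\ge S_{p'}(\pi)$. Adding these gives
$$M(\pi)\ge M(\pi^*)-k\varepsilon/\beta .$$

Let $K^*$ be the effective number of attempts of $\pi^*$ for the weights $p'$. Lemma 2(a) and $p'\le p$ give $k\le\Phi(K^*)$, so $K^*\ge K_0$. Lemma 2(b) then gives
$$M(\pi^*)\ge\sum_{y\in A}\frac{K_0p_y}{e+K_0p_y}.$$
The first claim follows because $\prod_z(1-a_z)\le e^{-M(\pi)}$.

For the converse, condition each skill of the maximizer on $\mathcal Y\setminus A$. The resulting family never succeeds. It has the form (3) for the same allocation restricted to $\mathcal Y\setminus A$, whose welfare is $W^*\prod_z(1-a_z)=fW^*$. By (10) on the restricted outcome set, its value of $S_p$ is at least $\log W^*+\log f$. By (8), its loss in $J$ is at most $(\beta/k)\log(1/f)$. ∎
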